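# The Fermat Distance for Sparse Noisy Functional Data: A Threshold at Half the Dimension of an Analytic Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fermat distance of noisy functional data is known to be estimable when the number $J$ of observations per curve grows polynomially with the sample size $n$. We ask how small $J$ can be when the observation times are random, and the curves, their unknown compact $d$-dimensional manifold and their density are real analytic. If $2J<d$, no estimator of the Fermat distance is uniformly consistent near any model, and there are models in which no classifier beats a coin toss on a cluster. If $2J\ge d+2$ and an explicit generic condition holds, the manifold, the density and the Fermat distance can be estimated locally uniformly with error $\exp\{-c\log n/(\log\log n)^2\}$, under iid sub-Gaussian errors of unknown law. If $2J=d$, this rate for the manifold is unattainable under Gaussian errors. The critical number of observations per curve is therefore $\lceil d/2\rceil$ or $\lceil d/2\rceil+1$.

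## 1 Introduction

Functional data often concentrate on a low-dimensional manifold of curves (Chen and Müller, 2012; Lin and Yao, 2021). Unlabeled curves carry information about this manifold and about the density on it. The Fermat distance combines the two in one metric, under which travel through dense regions is cheap (Hwang et al., 2016; Groisman et al., 2022; Fernández et al., 2023).

Tan, Jian and Zang (2026) built semi-supervised classifiers on this distance for curves observed with error at $J$ times. They smooth each curve with a bandwidth $b$ and then compute shortest paths. Their consistency theorem needs $b^2n^{1/d}\to0$ and $Jbn^{-2/d}/\log(nJ)\to\infty$, which force $J/n^{5/(2d)}\to\infty$. They ask whether another approach could use unlabeled curves under a sparse design.

Earlier work does not settle how sparse the design may be. Sparse designs determine means and covariances (Yao et al., 2005), but in general not the law of the curve (Zhu and Wang, 2023). In a known analytic family with $d$ parameters, $2d+1$ generic exact measurements identify a member (Sontag, 2002). A mixture with $m$ components needs groups of $2m-1$ observations in the worst case (Vandermeulen and Scott, 2019), and a manifold has a continuum of components.

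The closest results concern linear random coefficient models, in which the curves lie in a known finite-dimensional space. There, identification depends on which polynomials vanish on the available projections (Cuesta-Albertos et al., 2007; Gaillac and Gautier, 2021; Botosaru and Powell, 2026). Our manifold is unknown and may span an infinite-dimensional space. As in Descary and Panaretos (2019), analyticity will allow local information to be continued.

For analytic models and a fixed $J$, we prove the following.

- **Fewer than $d/2$ observations do not suffice.** Every manifold of polynomial curves then carries two densities that generate the same data and have different Fermat distances. Such manifolds occur arbitrarily close to every model (Theorem 1).
- **Exactly $d/2$ observations give at best a slow rate.** Under Gaussian errors, the minimax error for the manifold is at least $\exp\{-C(\log n)^{d/(d+1)}\}$ near every model (Theorem 2).
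- **$\lceil d/2\rceil+1$ randomly timed observations suffice generically.** One estimator recovers the manifold, the density and the Fermat distance with error $\exp\{-(\log n)^{1-o(1)}\}$, uniformly near each model in an explicit open and dense set (Theorem 3).

For $d\ge4$, the last number is smaller than $d$. A typical curve then cannot be reconstructed from its own record, even without noise and with the manifold known. Yet the population can be learned. The reason for the factor two is that each observation reports a time and a value, so the law of a record is a function of $2J$ variables.

The lower bounds use models that satisfy the smoothness assumptions of Tan et al. (2026), and they hold for any design independent of the curves. The upper bound needs analyticity and random times, so it does not contain their theorem for twice differentiable curves on a common grid.

Section 2 sets up the model and Section 3 defines the estimator. Section 4 states the results, and Section 5 lists what remains open. All proofs are in the Supplementary Material that follows the references.

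## 2 Model and Methodology

### 2.1 Model and Data

Let $X_1,\ldots,X_n$ be iid copies of a random function $X$ on $[0,1]$. We observe
$$
(T_{ij},\tilde X_{ij}),\qquad \tilde X_{ij}=X_i(T_{ij})+\epsilon_{ij},\qquad j=1,\ldots,J,
$$
where $J$ is fixed. Some curves may also carry a label $Y_i\in\{0,1\}$. The times, the errors and the pairs $(X_i,Y_i)$ form three independent collections. We write $\|\cdot\|$ for the norm of $\mathcal L^2([0,1])$ and $|\cdot|$ for the maximum norm of a real or complex vector.

Fix a finite or countable list $\mathcal U_1,\mathcal U_2,\ldots$ of compact connected $d$-dimensional analytic submanifolds of Euclidean spaces, without boundary. A *model* is a triple $P=(\mathcal U,F,g)$, where

- $\mathcal U$ belongs to the list;
- $F$ is analytic on $\mathcal U\times[0,1]$, and $u\mapsto F(u,\cdot)$ is an embedding into $\mathcal L^2([0,1])$;
- $g$ is a positive analytic probability density on $\mathcal U$.

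Under $P$ we have $X=F(U,\cdot)$, where $U$ has density $g$. Thus $X$ lies on the manifold $\mathcal M=\{F(u,\cdot):u\in\mathcal U\}$ and has a density $f_X$ with respect to its volume measure.

On each $\mathcal U$, fix finitely many analytic charts defined near $[-1,1]^d$, such that the images of $(-1,1)^d$ cover $\mathcal U$. For a positive integer $A$, let $\Theta_A$ consist of the models that satisfy three conditions:

1. $\mathcal U$ is among the first $A$ members of the list.
2. In each chart, $F$ and $g$ extend holomorphically, with modulus at most $A$, to the open $1/A$-neighborhoods of $[-1,1]^d\times[0,1]$ and $[-1,1]^d$.
3. $g\ge1/A$, and $\|F(u,\cdot)-F(u',\cdot)\|\ge|u-u'|/A$ for all $u,u'$.

These classes increase with $A$ and exhaust all models. By Montel's theorem, each is compact under uniform convergence of $(F,g)$, and this convergence implies locally uniform convergence of the extensions. For $P_0=(\mathcal U,F_0,g_0)$, put
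$$
\mathcal N(P_0,A,r)=\{(\mathcal U,F,g)\in\Theta_A:\ \sup|F-F_0|+\sup|g-g_0|\le r\}.
$$

### 2.2 Fermat Distance and Classifiers

Fix $\alpha>1$. The Fermat distance is
$$
d_{\mathcal M,\alpha}(x_1,x_2)=\mu_{\alpha,d}\inf\int f_X^{-(\alpha-1)/d},
$$
where the integral is taken with respect to arc length along a $C^1$ path from $x_1$ to $x_2$ in $\mathcal M$. The value of the constant $\mu_{\alpha,d}>0$ plays no role here.

We use the following notions from Tan et al. (2026). Let $\eta(x)=P(Y=1\mid X=x)$ and let $h^*=\mathbf 1\{\eta>1/2\}$. A *cluster* is a closed set on which $f_X$ is at least a given positive level, and which contains a shortest Fermat path between any two of its points. The *cluster assumption* says that $|\eta-1/2|>\epsilon_0>0$ on the union $\mathcal T$ of the given clusters. The risk within clusters is $\mathcal R_{\mathcal T}(h)=P\{Y\ne h(X),X\in\mathcal T\}$. The *weighted $k$-NN classifier* takes a vote among the $k$ labeled curves nearest to the target $X_0$, with weights $\exp\{-d_{\mathcal M,\alpha}(X_i,X_0)/\sigma\}$.

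### 2.3 Regular Models

Our positive result uses $J-1$ observations to tilt the population toward one extreme curve. The remaining observation then reads off the curves near it. The following condition makes this possible.

**Definition 1.** Let $J\ge2$. A model is *$J$-regular* if there are $t_1,\ldots,t_{J-1}\in(0,1)$ and $\theta_1,\ldots,\theta_{J-1}\in\mathbb R$ such that:

1. the function $u\mapsto\sum_j\theta_jF(u,t_j)$ has a unique maximizer $u_0$, and its Hessian there is nonsingular;
2. the covectors $d_uF(u_0,t_j)$ and $\theta_j\,d_u\partial_tF(u_0,t_j)$, for $j\le J-1$, span a space of dimension at least $d-1$.

Regularity depends only on $F$. The statistician does not need to know $t_j$, $\theta_j$ or $u_0$.

**Example.** Let $\mathcal U$ be the unit sphere in $\mathbb R^{d+1}$ and let $F(u,t)=\sum_{k=0}^du_kt^k$. Every nonzero linear function on the sphere satisfies the first condition. If $2J\ge d+2$, then values and derivatives at $J-1$ distinct times have rank at least $d$ on these polynomials, by Hermite interpolation. They have rank at least $d-1$ on a tangent space, so the model is $J$-regular.

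## 3 Estimation

Throughout this section, $J\ge2$. No individual curve is reconstructed.

### 3.1 Laplace Transform Estimation

For $z\in\mathbb C^J$ and $t\in[0,1]^J$, define
$$
L_P(z,t)=E\exp\Big\{\sum_{j=1}^Jz_jX(t_j)\Big\}.
$$
Suppose the errors are iid and centered, with moment generating function $\varphi$. The regression of $\exp(\sum_jz_j\tilde X_{ij})$ on $T_i=(T_{i1},\ldots,T_{iJ})$ is then
$$
R(z,t)=L_P(z,t)\prod_j\varphi(z_j).
$$
At $t=0$, the factor $L_P$ depends on $z$ only through $\sum_jz_j$. As in Kotlarski (1967), it follows that
$$
\log\varphi(y)=\int_0^y(\partial_{z_1}-\partial_{z_2})\log R\{(y',0,\ldots,0),0\}\,dy'. \tag{3.1}
$$

Partition $[0,1]^J$ into $\lceil n^{1/(2J)}\rceil^J$ congruent cubes. Let $\hat R(z,t)$ be the average of $\exp(\sum_jz_j\tilde X_{ij})$ over those $i$ for which $T_i$ lies in the same cube as $t$. Set it to 1 if there are none. Define $\hat\varphi$ by putting $\hat R$ in (3.1), and let $\hat L(z,t)=\hat R(z,t)/\prod_j\hat\varphi(z_j)$.

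### 3.2 Fermat Distance Estimation

Let $\|\cdot\|_*$ be the supremum norm on $[-1,1]^J\times[0,1]^J$. Take the smallest $A$ for which some $\hat P\in\Theta_A$ satisfies
$$
\|L_{\hat P}-\hat L\|_*\le n^{-1/(4J)}, \tag{3.2}
$$
and select such a $\hat P$. Compactness of $\Theta_A$ allows a measurable selection. If no such $A$ exists, use any fixed model.

Let $\hat{\mathcal M}$ be the manifold of $\hat P$. For arbitrary curves $x,x_1,x_2$, define $\hat f(x)$ and $\hat d(x_1,x_2)$ by moving each curve to a nearest point of $\hat{\mathcal M}$ and evaluating the density and the Fermat distance of $\hat P$ there.

## 4 Theoretical Results

The first result holds for any times and any error distribution.

**Theorem 1.** *Suppose that $2J<d$.*

*(i) Let $(\mathcal U,F,g)$ be a model in which $F$ is a polynomial in $t$. There is a nonzero analytic $\psi$ such that, for all small $c>0$, the models $(\mathcal U,F,g\pm c\psi)$ give the unlabeled data the same law and have different Fermat distances.*

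*(ii) For every model $P_0$, every sufficiently large $A$ and every $r>0$, there is an $\epsilon>0$ such that, for all $n$ and every estimator $\hat d$,*
$$
\sup_{P\in\mathcal N(P_0,A,r)}P\Big\{\sup_{x_1,x_2\in\mathcal M}|\hat d(x_1,x_2)-d_{\mathcal M,\alpha}(x_1,x_2)|\ge\epsilon\Big\}\ge\frac12 .
$$

*(iii) For a model as in (i), there are a cluster $\mathcal T$ of positive probability and two analytic functions $\eta_\pm$ with values in $(0,1)$ that satisfy the cluster assumption and have the following property. For every classifier $\hat h$ trained on any numbers of labeled and unlabeled records,*
$$
\max_\pm E_\pm\mathcal R_{\mathcal T}(\hat h)\ge\tfrac12P(X\in\mathcal T),\qquad\text{whereas}\qquad \mathcal R_{\mathcal T}(h^*)\le(\tfrac12-\epsilon_0)P(X\in\mathcal T).
$$

Section A proves this by building a differential operator that annihilates everything the data can measure. The operator comes from a dimension count, in the spirit of Hilbert's argument against analytic superpositions and of the theory of ridge functions (Lin and Pinkus, 1993).

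Part (ii) has to be stated over a neighborhood. Suppose the curves span a finite-dimensional space whose basis satisfies no homogeneous polynomial relation. Then two-point marginals give the span, and one-point marginals give all moments of the coefficients, as in Cuesta-Albertos et al. (2007). Such a model is identified by $J=2$, whatever $d$ is. Theorem 1 shows that when $2J<d$, identification of this kind is destroyed by arbitrarily small perturbations.

At $2J=d$, we perturb the manifold instead of the density. Write $d_H$ for the Hausdorff distance in $\mathcal L^2([0,1])$.

**Theorem 2.** *Suppose that $2J=d$ and that the errors are iid centered Gaussian with positive variance. For every model $P_0$, every sufficiently large $A$ and every $r>0$, there is a $C$ such that, for all large $n$ and every estimator $\hat{\mathcal M}$,*
$$
\sup_{P\in\mathcal N(P_0,A,r)}P\Big[d_H(\hat{\mathcal M},\mathcal M)\ge\exp\{-C(\log n)^{d/(d+1)}\}\Big]\ge\frac14 .
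$$

The proof is in Section B. It compares the number of variables in the unknown with the number in the data, following Mandache (2001). It uses the Borsuk–Ulam theorem as in DeVore et al. (1989).

For the upper bound, we first note that regularity is generic once $2J\ge d+2$.

**Proposition 1.** *Suppose that $2J\ge d+2$ and $\mathcal U\subset\mathbb R^p$. Then $J$-regularity is an open condition on $F$ in $C^2(\mathcal U\times[0,1])$. For every model, the function $F(u,t)+\sum_{k=0}^{2J-3}t^k\,c_k\cdot u$ defines a $J$-regular model for Lebesgue-almost all sufficiently small $c_0,\ldots,c_{2J-3}\in\mathbb R^p$.*

**Assumption A**

- (A1) The times $T_{ij}$ are iid, with a density bounded away from zero on $[0,1]$.
- (A2) The errors $\epsilon_{ij}$ are iid, centered and sub-Gaussian.

Neither distribution needs to be known.

**Theorem 3.** *Assume (A1), (A2) and $2J\ge d+2$. Let $P_0\in\Theta_A$ be $J$-regular. There are $r,c>0$ and $n_0$ such that the following holds for all $n>n_0$ and all $P\in\mathcal N(P_0,A,r)$. With probability at least $1-1/n$, the estimators of Section 3 satisfy*
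$$
d_H(\hat{\mathcal M},\mathcal M)+\sup_{\mathcal M}|\hat f-f_X|+\sup_{\mathcal M\times\mathcal M}|\hat d-d_{\mathcal M,\alpha}|\le\exp\Big\{-\frac{c\log n}{(\log\log n)^2}\Big\}. \tag{4.1}
$$

Section C contains the main step, a stability estimate, and Section D completes the proof. The Taylor coefficients of the manifold at one extreme curve are recovered order by order from a Laplace expansion. Recovering an analytic object from such an expansion is an idea familiar from inverse spectral theory (Guillemin and Uribe, 2007). Here the recovery must also be quantitative, and we show that the first $K$ steps of the induction amplify errors by at most $K^{O(K)}$.

**Corollary 1.** *Assume (A1), (A2) and $2J\ge d+2$, and let the model be $J$-regular.*

*(i) Fix $n_\ell\ge k$ and $\sigma>0$. Suppose that the $n_\ell$ labeled curves and the target are fully observed, and that $\hat d$ is computed from $n$ sparse unlabeled records. Then the weighted $k$-NN classifiers based on $\hat d$ and on $d_{\mathcal M,\alpha}$ agree at the target with probability tending to one as $n\to\infty$.*

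*(ii) Suppose that $\eta$ is analytic, takes values in $(0,1)$ and satisfies the cluster assumption. Then a classifier trained on $n_\ell$ sparse labeled records achieves $E\mathcal R_{\mathcal T}(\hat h)-\mathcal R_{\mathcal T}(h^*)=O(1/n_\ell)$.*

By part (i), unlabeled curves with a bounded number of observations can asymptotically replace knowledge of the true Fermat distance. Part (ii) is the counterpart of Theorem 1(iii). In the sphere example with $d=10$, four observations per curve can leave the training labels useless, while six always suffice.

## 5 Discussion

Consider the least $J$ for which the Fermat distance can be estimated locally uniformly near generic analytic models, under Assumption A. Theorems 1 and 3 place it at $\lceil d/2\rceil$ or $\lceil d/2\rceil+1$. For even $d$ and Gaussian errors, Theorems 2 and 3 show more: $d/2+1$ is exactly the least $J$ at which the manifold can be estimated in this sense with error $\exp\{-(\log n)^{1-o(1)}\}$.

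We have not decided whether locally uniform consistency is possible at $J=\lceil d/2\rceil$. We also do not know the threshold for manifolds and densities of finite smoothness, where the lower bounds remain valid. Finally, the estimator searches an infinite-dimensional class and the constants are not explicit. Theorem 3 measures the information in the data and does not provide a practical algorithm.

# Supplementary Material

The positive constants $c$ and $C$ may change from line to line. For a polynomial $q$, let $|q|_1$ be the sum of the moduli of its coefficients. We use two standard facts.

**(F1)** Fix a real box with nonempty interior. If $q$ has degree at most $k$ in each variable, then $|q|_1$ is at most $C^{k+1}$ times the $L^2$ norm of $q$ on the box. This follows by expanding in Legendre polynomials.

**(F2)** Fix a connected open set $O\subset\mathbb C^p$, a box $E\subset O\cap\mathbb R^p$ with nonempty interior in $\mathbb R^p$, and a compact set $E'\subset O$. There is a $\kappa\in(0,1)$ such that every bounded holomorphic $q$ on $O$ satisfies
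$$
\sup_{E'}|q|\le(\sup_E|q|)^\kappa(\sup_O|q|)^{1-\kappa}.
$$
This is the two-constants theorem, applied one variable at a time and along a chain of polydiscs.

## A Proof of Theorem 1

**Part (i).** Let $V_1,\ldots,V_d$ be analytic vector fields on $\mathcal U$ that are independent at some point. The gradients of $d$ suitable ambient coordinates will do.

Let $\mathcal O_\rho$ be the ring of real analytic functions on $\mathcal U$ that extend holomorphically, in every chart, to the open $\rho$-neighborhood of $[-1,1]^d$. It is an integral domain because $\mathcal U$ is connected. For small $\rho$, it is preserved by the $V_i$. It also contains their divergences, the ambient coordinates, and the coefficients of $F$ as a polynomial in $t$.

Let $D$ be the degree of $F$ in $t$, and put $\Phi(u)=\sum_jz_jF(u,t_j)$. For a multi-index $\beta$ of total order $|\beta|\le k$, write $V^\beta=V_1^{\beta_1}\cdots V_d^{\beta_d}$. The function $e^{-\Phi}V^\beta e^\Phi$ is a sum of products of at most $k$ derivatives of $\Phi$. It is therefore a polynomial in $(z,t)$ over $\mathcal O_\rho$, of degree at most $k$ in each $z_j$ and at most $Dk$ in each $t_j$.

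Such polynomials form a free module of rank $(k+1)^J(Dk+1)^J=O(k^{2J})$. There are $\binom{k+d}{d}$ multi-indices, and this exceeds the rank for large $k$ because $2J<d$. Hence there are $c_\beta\in\mathcal O_\rho$, not all zero, such that
$$
\mathcal De^\Phi=0\ \text{ for all }(z,t),\qquad\text{where }\mathcal D=\sum_\beta c_\beta V^\beta .
$$

The $V_i$ are independent on an open set, and a nonzero $c_\beta$ cannot vanish identically there. So $\mathcal D$ has a nonzero principal symbol, and so does its adjoint $\mathcal D^*$. Polynomials in the ambient coordinates realize every finite jet at a point. Thus some such polynomial $q$ has $\psi:=\mathcal D^*q\ne0$. We have $\psi\in\mathcal O_\rho$ and
$$
\int_{\mathcal U}\psi\,e^\Phi=\int_{\mathcal U}q\,\mathcal De^\Phi=0\qquad\text{for all }(z,t). \tag{A.1}
$$

Taking $z=0$ gives $\int\psi=0$, so $g\pm c\psi$ are positive densities for small $c$. By (A.1), for every $t$ the map $u\mapsto(F(u,t_j))_{j\le J}$ sends the signed measure $\psi\,du$ to zero. The two models therefore give the data the same law. Their Fermat distances differ, because
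$$
d_{\mathcal M,\alpha}(x,x')/\|x-x'\|\to\mu_{\alpha,d}f_X(x)^{-(\alpha-1)/d}\qquad\text{as }x'\to x .
$$

**Part (ii).** Let $F_D$ be the Chebyshev expansion of $F_0$ in $t$, truncated at degree $D$. In each chart, $F_D\to F_0$ uniformly on a fixed complex neighborhood of $[-1,1]^d\times[0,1]$. In particular the convergence holds in $C^1$, so the lower Lipschitz bound persists with half its constant.

One value of $\rho$ in part (i) serves all $D$, and $\psi$ is bounded on the $1/A$-neighborhoods whenever $1/A<\rho$. Thus, for large $A$ and any $r>0$, we can take $D$ large and then $c$ small so that both models $(\mathcal U,F_D,g_0\pm c\psi)$ lie in $\mathcal N(P_0,A,r)$.

Let $2\epsilon$ be the uniform distance between their Fermat distances. Every value of $\hat d$ is at least $\epsilon$ away from one of the two, and $\hat d$ has the same law under both models. This proves the bound.

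**Part (iii).** Put $\eta_\pm=1/2\pm c\psi/g$ with $c$ small. By (A.1), under either sign the label is a fair coin independent of the record. So $\hat h$ has the same law under both signs.

Let $\mathcal T$ be a small closed Fermat ball on which $\psi$ does not vanish. Small Riemannian balls are geodesically convex, so $\mathcal T$ is a cluster at level $\min f_X$, and the cluster assumption holds. Since $\eta_++\eta_-=1$, the two risks of any fixed classifier on $\mathcal T$ add up to $P(X\in\mathcal T)$. Averaging over $\hat h$ proves the first inequality. The second follows from the cluster assumption. ∎

## B Proof of Theorem 2

**The perturbations.** Fix $u_0\in\mathcal U$, and let $e_1,\ldots,e_d$ be an orthonormal basis of the tangent space at $F_0(u_0,\cdot)$. The analytic functions
$$
v_i(u)=\langle F_0(u,\cdot)-F_0(u_0,\cdot),e_i\rangle
$$
are defined on all of $\mathcal U$ and are coordinates near $u_0$.

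Let $\mathcal W_k$ be the space of real polynomials $w(v,t)$, of degree at most $k$ in each variable, with $w(v,\cdot)\perp e_1,\ldots,e_d$ for every $v$. Its dimension is at least $(k+1)^d(k+1-d)$. Put
$$
F_w(u,t)=F_0(u,t)+w\{v(u),t\},\qquad |w|_1=C_0^{-k}.
$$
On fixed complex neighborhoods, the perturbation is at most $C^k|w|_1$. If $C_0$ is large, then $(\mathcal U,F_w,g_0)\in\mathcal N(P_0,A,r)$ for all large $k$. Denote its manifold by $\mathcal M_w$.

**Separation.** Let $\omega=d_H(\mathcal M_w,\mathcal M_{-w})$, which tends to zero as $k\to\infty$. For $u$ in a small fixed neighborhood of $u_0$, choose $u'$ with $\|F_w(u,\cdot)-F_{-w}(u',\cdot)\|\le\omega$. Then $u'$ is close to $u$, because $F_0$ is an embedding.

Taking inner products with the $e_i$ gives $|v(u)-v(u')|\le\omega$, and so $|u-u'|\le C\omega$. Consequently
$$
2\|w\{v(u),\cdot\}\|=\|F_w(u,\cdot)-F_{-w}(u,\cdot)\|\le C\omega .
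$$
By (F1),
$$
d_H(\mathcal M_w,\mathcal M_{-w})\ge e^{-Ck}. \tag{B.1}
$$

**Matching the data.** For $\beta\in\mathbb N^J$, let $m_{\beta,w}(t)=E\prod_jF_w(U,t_j)^{\beta_j}$. This function is holomorphic and bounded by $C^{|\beta|}$ on a fixed complex neighborhood of $[0,1]^J$.

Consider the Chebyshev coefficients of degree less than $q$ in each variable, for all $\beta$ with $\max_j\beta_j<q$. These are $q^{2J}$ continuous real functions of $w$. If $k=\lceil Cq^{2J/(d+1)}\rceil$ with $C$ large, then $\dim\mathcal W_k>q^{2J}$. The Borsuk–Ulam theorem gives a $w$ with $|w|_1=C_0^{-k}$ such that all these coefficients agree at $w$ and $-w$.

For this $w$ and every $\beta$,
$$
\sup_{t\in[0,1]^J}|m_{\beta,w}(t)-m_{\beta,-w}(t)|\le C^{|\beta|+1}e^{-cq}.
$$
When $\max_j\beta_j<q$, this follows from the geometric decay of Chebyshev coefficients. Otherwise it follows from $C^{|\beta|}\le(eC)^{|\beta|}e^{-q}$.

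Let $\varsigma^2$ be the error variance. Given $T_i=t$, the density of the record relative to $N(0,\varsigma^2I)$ is
$$
\sum_\beta \frac{m_{\beta,w}(t)}{\beta!\,\varsigma^{|\beta|}}\,\mathrm{He}_\beta(y/\varsigma),
$$
where the Hermite polynomial $\mathrm{He}_\beta$ has Gaussian $L^2$ norm $\sqrt{\beta!}$. The total variation distance between the two conditional laws is thus at most
$$
\sum_\beta C^{|\beta|+1}e^{-cq}\varsigma^{-|\beta|}/\sqrt{\beta!}\le Ce^{-cq},
$$
uniformly in $t$.

Take $q=\lceil(2/c)\log n\rceil$. The laws of the two samples are then within $C/n$ in total variation, and $k\le C(\log n)^{d/(d+1)}$. Under one of the two models, any estimator errs by at least half the distance in (B.1) with probability at least $(1-C/n)/2$. ∎

## C A Stability Estimate

Let $\mathrm{err}(\tilde P,P)$ be the left side of (4.1) when the model $\tilde P$ is used as $\hat P$.

**Proposition 2.** *Let $P_0\in\Theta_A$ be $J$-regular. There are $r,c,\delta_0>0$ with the following property. If $P\in\mathcal N(P_0,A,r)$, $\tilde P\in\Theta_A$, $0<\delta\le\delta_0$ and $\|L_{\tilde P}-L_P\|_*\le\delta$, then*
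$$
\mathrm{err}(\tilde P,P)\le\exp\Big[-\frac{c\log(1/\delta)}{\{\log\log(1/\delta)\}^2}\Big].
$$

### C.1 Coordinates at the Extreme Curve

Take $(\theta_j,t_j)_{j<J}$ from Definition 1 for $P_0$. The covectors in that definition correspond to differentiating $\sum_j\theta_jF(u,t_j)$ in these $2J-2$ variables. Select $d-1$ variables whose covectors are independent, and displace them by $\zeta\in\mathbb C^{d-1}$. This gives linear functionals
$$
\Lambda_\zeta(x)=\sum_{j<J}\theta_j(\zeta)\,x\{t_j(\zeta)\}=\sum_\beta\zeta^\beta\Lambda^{(\beta)}(x).
$$

Let $\phi_1,\ldots,\phi_{d-1}$ be the first-order coefficients. Their common kernel in the tangent space at the maximizer is spanned by a nonzero function. Choose $\tau_0\in[0,1]$ where this function does not vanish, and put $\phi_d(x)=x(\tau_0)$. These choices stay fixed from now on.

Call a model *adapted* if $\Lambda_0$ has a unique maximizer $x_0$ on its manifold, this maximum is nondegenerate, and $\phi_1,\ldots,\phi_d$ are independent on the tangent space there. The model $P_0$ is adapted.

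In an adapted model, $v_i=\phi_i(x-x_0)$ are coordinates near $x_0$. Write $x=x_0+\Psi(v,\cdot)$, and let $e^{\gamma(v)}$ be the density of $X$ in these coordinates. Let $\Psi_k$ and $\gamma_k$ be the homogeneous parts of degree $k$ in $v$. Then
$$
\Psi_0=0,\quad\Lambda_0\Psi_1=0,\quad\Lambda_0\Psi_2=-\tfrac12v^\top Qv,\quad\phi_i\Psi=v_i, \tag{C.1}
$$
with $Q$ positive definite. Write $\Psi_1(v,\tau)=a(\tau)\cdot v$, so that $a(\tau_0)=(0,\ldots,0,1)$.

The function $a_d$ of $P_0$ is holomorphic and not identically zero. We can therefore fix
$$
\Omega=\{\tau\in\mathbb C:\operatorname{dist}(\tau,[0,1])\le\rho\},\qquad 0<\rho<1/A,
$$
so that this function has no zero on $\partial\Omega$.

Consider a sequence in $\Theta_A$ that converges to an adapted model. By the holomorphic inverse function theorem, its members are eventually adapted. Moreover, $x_0$, $\Psi$ and $\gamma$ are bounded and converge for complex $|v|\le r_1$ and $\tau\in\Omega$, with $r_1>0$ fixed. Outside a coordinate patch of any fixed radius, $\Lambda_0(x-x_0)\le-c$. All constants below are uniform along such a sequence.

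### C.2 The Laplace Expansion

For $\xi=(\zeta,\lambda)\in\mathbb C^d$, put $\Lambda_{\xi,\tau}(x)=\Lambda_\zeta(x)+\lambda x(\tau)$. For small $s>0$, define
$$
\begin{aligned}
I(s,\xi,\tau)&=s^{-d}E\exp\{s^{-2}\Lambda_{s\xi,\tau}(X-x_0)\}\\
&=s^{-d}e^{-s^{-2}\Lambda_{s\xi,\tau}(x_0)}\,L_P\big\{(s^{-2}\theta(s\zeta),\lambda/s),\,(t(s\zeta),\tau)\big\}.
\end{aligned}\tag{C.2}
$$
After rescaling the coordinates by $s$, the exponent in the integral is
$$
H(s)=s^{-2}\Lambda_{s\xi,\tau}\Psi(sv,\cdot)+\gamma(sv)=\sum_{k\ge0}s^kH_k .
$$

Let $N(\tau)$ be the identity matrix with its last column replaced by $a(\tau)$. Put $\Gamma_k=\gamma_k+\Lambda_0\Psi_{k+2}$. By (C.1),
$$
H_0=\gamma_0-\tfrac12v^\top Qv+v^\top N(\tau)\xi,
$$
and for $k\ge1$,
$$
H_k=\Gamma_k(v)+\lambda\Psi_{k+1}(v,\tau)+\sum_{2\le|\beta|\le k+1}\zeta^\beta\Lambda^{(\beta)}\Psi_{k+2-|\beta|}(v,\cdot). \tag{C.3}
$$
The terms with $|\beta|=1$ are absent because $\phi_i\Psi=v_i$ is linear.

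For $k\ge1$, the polynomial $H_k$ in $(v,\xi)$ has degree at most $3k$, and $|H_k|_1\le C^k$ by Cauchy's estimates. The same bounds hold for the polynomials $B_k$ defined by $\exp(\sum_{k\ge1}s^kH_k)=\sum_{k\ge0}s^kB_k$. Put
$$
I_k(\xi,\tau)=\int_{\mathbb R^d}e^{H_0}B_k\,dv .
$$

**Lemma 1.** *For all $K\ge1$, $0<s\le1/C$, $|\xi|\le1$ and $\tau\in\Omega$,*
$$
\Big|I-\sum_{k<K}s^kI_k\Big|\le C(C\sqrt K\,s)^K,\qquad |I_K|\le C(C\sqrt K)^K,\qquad|I_0|\le C. \tag{C.4}
$$

*Proof.* Let $v$ be real, and let $s$ be complex with $|s|\le2r_2/(1+|v|)$, where $r_2$ is a small constant. Then
$$
|H(s)-H_0|\le C|s|(1+|v|)^3\le2Cr_2(1+|v|)^2 .
$$
For $r_2$ small enough, this gives $|e^{H(s)}|\le Ce^{-c|v|^2}$.

Now let $0<s\le r_2/2$ and $y=s(1+|v|)/(2r_2)$. Cauchy's estimate yields
$$
|s^ke^{H_0}B_k|\le Ce^{-c|v|^2}y^k .
$$
Since $\int e^{-c|v|^2}(1+|v|)^K\,dv\le C(C\sqrt K)^K$, the coefficient bounds follow.

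The patch of radius $r_2/2$ contributes $\int_{|v|\le r_2/(2s)}e^{H(s)}dv$ to $I$. In this region $y\le1/2$, so the Taylor remainder is at most $2Ce^{-c|v|^2}y^K$. For $|v|>r_2/(2s)$ we have $y\ge1/4$, so the first $K$ terms total at most $Ce^{-c|v|^2}K(4y)^K$. Both bounds integrate to at most $C(C\sqrt Ks)^K$.

On the rest of the manifold, $\operatorname{Re}\Lambda_{s\xi,\tau}(x-x_0)\le-c+Cs$. This part contributes at most $Ce^{-c/s^2}\le C(C\sqrt Ks)^K$. ∎

Expansions of the form (C.4) are preserved by sums, by products and by multiplication by $s$. By Cauchy's estimate, they are also preserved by differentiation in $\xi$ at $0$. The next lemma recovers their coefficients from a single range of $s$.

**Lemma 2.** *Let $\chi(s)$ have an expansion of the form (C.4), with coefficients $\chi_k$. Suppose that $|\chi|\le e^{-c_0S}$ on $[S^{-1/2},2S^{-1/2}]$. If $S$ is large, then $|\chi_k|\le S^{k/2}e^{-cS}$ for all $k\le cS$. Here $c$ and the threshold for $S$ depend only on $C$ and $c_0$.*

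*Proof.* Apply (F1) on $[1,2]$ to the polynomial $\sum_{k<K}\chi_kS^{-k/2}y^k$. Its coefficients are at most
$$
C_2^K\big\{e^{-c_0S}+C(2C\sqrt{K/S})^K\big\}
$$
for an absolute constant $C_2$. Take $K=\lceil c'S\rceil$, with $c'$ so small that $C_2^K\le e^{c_0S/2}$ and $2CC_2\sqrt{K/S}\le1/e$. ∎

The competitor $\tilde P$ in Proposition 2 is not assumed to be regular. The next lemma deals with this.

**Lemma 3.** *If $\tilde P_0\in\Theta_A$ and $\|L_{\tilde P_0}-L_{P_0}\|_*=0$, then $\tilde P_0$ is adapted.*

*Proof.* By analyticity, the two transforms agree everywhere. Let $x_0$ be the maximizer for $P_0$. Under both models, $s^{-d}E\exp\{s^{-2}\Lambda_0(X-x_0)\}$ has a finite positive limit as $s\to0$. Hence the maximum of $\Lambda_0$ on the second manifold equals $\Lambda_0(x_0)$. A degenerate maximizer would make the limit infinite, by rescaling and Fatou's lemma. So the maximizers $x^{(1)},\ldots,x^{(p)}$ are nondegenerate and finite in number.

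Apply Laplace's method to the ratio $E\exp\{s^{-2}\Lambda_0(X)+yX(\tau)\}/E\exp\{s^{-2}\Lambda_0(X)\}$ under both models. It gives
$$
e^{yx_0(\tau)}=\sum_iw_ie^{yx^{(i)}(\tau)}\qquad(y\in\mathbb R,\ \tau\in[0,1]),
$$
with all $w_i>0$. Therefore every $x^{(i)}$ equals $x_0$.

Finally, take any chart of the second manifold at $x_0$. Let $-\tilde Q$ be the Hessian of $\Lambda_0$ in this chart, and let $G$ be the Jacobian of $(\phi_1,\ldots,\phi_d)$. For real $\xi$, the limit of $I(s,\xi,\tau_0)/I(s,0,\tau_0)$ is $\exp(\xi^\top Q^{-1}\xi/2)$ under $P_0$. Under $\tilde P_0$ it is $\exp(\xi^\top G\tilde Q^{-1}G^\top\xi/2)$. These agree by (C.2), so $G$ is invertible. ∎

### C.3 Proof of Proposition 2

If the proposition fails, it fails with $r=c=\delta_0=1/\nu$ for every large integer $\nu$. Along a subsequence, the counterexamples satisfy $P_\nu\to P_0$, $\tilde P_\nu\to\tilde P_0$ and $\delta_\nu\to0$. By Lemma 3, $\tilde P_0$ is adapted. To reach a contradiction, it suffices to prove the stated bound along this subsequence with some fixed $c>0$.

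We take $\nu$ large and drop it from the notation. A tilde marks quantities of $\tilde P$, and $\Delta$ denotes the value under $\tilde P$ minus the value under $P$.

**Step 1: Continuing the transform.** By (F2), $|\Delta L|\le C\delta^\kappa$ for complex $|z|\le1$ and $t\in\Omega^J$. Also $|\Delta L|\le2e^{AJ|z|}$ for all $z$. Apply Hadamard's three-circles theorem on complex lines through the origin, with radii $1$, $M$ and $eM$. This gives
$$
|\Delta L(z,t)|\le(C\delta^\kappa)^{1/(1+\log M)}\,2e^{eAJM},\qquad|z|\le M .
$$
Put
$$
S=c_1\frac{\log(1/\delta)}{\log\log(1/\delta)},\qquad M=(\max_j|\theta_j|+2)S .
$$
Let $C_1$ be any prescribed constant. If $c_1$ is small enough, then
$$
|\Delta L(z,t)|\le e^{-C_1S},\qquad|z|\le M,\ t\in\Omega^J. \tag{C.5}
$$
This range contains the arguments in (C.2) for $s\in[S^{-1/2},2S^{-1/2}]$ and $|\xi|\le1$. For such $s$, the other factors met in Step 2 are at most $e^{CS}$, with $C$ independent of $c_1$. We take $C_1$ large enough to dominate them.

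**Step 2: The extreme curve and the coefficients.** Fix $\tau\in\Omega$, and define
$$
Z_0(s)=I(s,0,\tau),\qquad Z_1(s)=x_0(\tau)I(s,0,\tau)+s\,\partial_\lambda I(s,0,\tau).
$$
Thus $Z_1=s^{-d}E[X(\tau)\exp\{s^{-2}\Lambda_0(X-x_0)\}]$. The function $\chi=Z_0\tilde Z_1-\tilde Z_0Z_1$ satisfies
$$
\chi(s)=s^{-2d}e^{-s^{-2}\Lambda_0(x_0+\tilde x_0)}\big(L\,\partial_{z_J}\tilde L-\tilde L\,\partial_{z_J}L\big),
$$
where the transforms are evaluated at the argument in (C.2) with $\xi=0$.

By (C.5) and Cauchy's estimate, $|\chi|\le e^{-S}$ on $[S^{-1/2},2S^{-1/2}]$. The function $\chi$ has an expansion of the form (C.4), with constant term $I_0(0,\tau)\tilde I_0(0,\tau)\Delta x_0(\tau)$. The first two factors are bounded away from zero. Lemma 2 therefore gives
$$
\sup_\Omega|\Delta x_0|\le e^{-cS}. \tag{C.6}
$$

Since $I$ and $\tilde I$ are bounded, (C.2), (C.5) and (C.6) give $|\Delta I|\le e^{-S}+CSe^{-cS}$ on the same interval. A second use of Lemma 2 yields
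$$
|\Delta I_k(\xi,\tau)|\le S^{k/2}e^{-cS},\qquad k\le cS,\ |\xi|\le1,\ \tau\in\Omega. \tag{C.7}
$$

**Step 3: The tangent space.** A Gaussian integral gives
$$
I_0=e^{\gamma_0}(2\pi)^{d/2}(\det Q)^{-1/2}\exp\{\tfrac12\xi^\top\Xi(\tau)\xi\},\qquad\Xi=N^\top Q^{-1}N .
$$
By (C.7) with $k=0$, we have $\sup_\Omega|\Delta\Xi|\le e^{-cS}$. Since $\Xi(\tau_0)=Q^{-1}$, bounds of the same form hold for $\Delta Q$ and $\Delta\gamma_0$. Since $\det\Xi=a_d^2/\det Q$, such a bound also holds for $\Delta(a_d^2)$.

In the limit $\nu\to\infty$, the holomorphic functions $a_d$ and $\tilde a_d$ have equal squares and both equal 1 at $\tau_0$. Their limits therefore coincide. So $|a_d|$ and $|a_d+\tilde a_d|$ are bounded away from zero on $\partial\Omega$, and the maximum principle bounds $\Delta a_d$ on $\Omega$.

The other coordinates of $a$ solve the equations $\Xi_{id}=(Q^{-1}a)_i$ for $i<d$. The matrix of this system is a positive definite block of $Q^{-1}$. Altogether,
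$$
|\Delta\gamma_0|+|\Delta Q|+\sup_\Omega|\Delta a|\le e^{-cS}. \tag{C.8}
$$

**Step 4: All higher orders.** For a polynomial $q(v)$, put $\|q\|_Q^2=\int|q|^2e^{-v^\top Qv/2}dv$. Define
$$
e_0=\sup_{\tau\in\Omega}\|\Delta\Psi_1(\cdot,\tau)\|_Q,\qquad e_k=\|\Delta\Gamma_k\|_Q+\sup_{\tau\in\Omega}\|\Delta\Psi_{k+1}(\cdot,\tau)\|_Q\quad(k\ge1).
$$
Let $2\le K\le cS$ and $1\le k\le K$. By (C.8),
$$
|e^{\tilde H_0}-e^{H_0}|\le Ce^{-cS}e^{-c|v|^2}.
$$
Also $|\tilde B_k|\le C^k(1+|v|)^{3k}$. Together with (C.7), these give
$$
\Big|\int e^{H_0}\Delta B_k\,dv\Big|\le S^{CK}e^{-cS},\qquad|\xi|\le1. \tag{C.9}
$$

*Removing $\xi$ from the polynomial.* Restrict $\tau$ to $\partial\Omega\cup\{\tau_0\}$, where $N(\tau)^{-1}$ is bounded. Let $D_1,\ldots,D_d$ be the components of the operator $N(\tau)^{-1}(Qv-\nabla_v)$. Integration by parts shows that
$$
\xi_i\int e^{H_0}q\,dv=\int e^{H_0}D_iq\,dv .
$$
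Define a linear map by $\Pi\{\xi^\beta q(v)\}=D_1^{\beta_1}\cdots D_d^{\beta_d}q$. It turns a polynomial in $(v,\xi)$ into a polynomial in $v$, and it preserves the integral against $e^{H_0}$.

By the Hermite recurrences, multiplication by $v_i$ and differentiation in $v_i$ have $\|\cdot\|_Q$-norm at most $C\sqrt K$ on polynomials of degree $O(K)$. Thus, for $p(v,\xi)$ and $q(v)$ of degree $O(K)$,
$$
\|\Pi(pq)\|_Q\le|p|_1(C\sqrt K)^{\deg p}\|q\|_Q. \tag{C.10}
$$

Let $q=\Pi\Delta B_k$, which has degree at most $3K$. By (C.9), the entire function $b\mapsto\int e^{b\cdot v}q\,e^{-v^\top Qv/2}dv$ is at most $S^{CK}e^{-cS}$ on a fixed complex ball around zero. Cauchy's estimates give a bound of the same form for the moments $\int v^\beta q\,e^{-v^\top Qv/2}dv$ with $|\beta|\le3K$. Expanding $\bar q$ in monomials gives $\|q\|_Q^2\le|q|_1S^{CK}e^{-cS}$. Since $|q|_1\le C^K\|q\|_Q$ by (F1),
$$
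\|\Pi\Delta B_k\|_Q\le S^{CK}e^{-cS}. \tag{C.11}
$$

*Isolating the new unknowns.* We have $\Delta B_k=\sum_{j=1}^kW_{k-j}\Delta H_j$, where
$$
\sum_{i\ge0}s^iW_i=\int_0^1\exp\Big\{\sum_{j\ge1}s^j(H_j+y\Delta H_j)\Big\}dy .
$$
Here $W_0=1$, $\deg W_i\le3i$ and $|W_i|_1\le C^i$.

Substitute (C.3). Apart from $\Delta\Gamma_k+\lambda\Delta\Psi_{k+1}$, every term has the form $p(v,\xi)q(v)$, where for some $1\le i\le k$,
$$
\deg p\le3i+1,\qquad|p|_1\le C^i,\qquad\|q\|_Q\le C^ie_{k-i}.
$$
There are two cases to check.

- For $W_{k-j}\Delta\Gamma_j$ and $W_{k-j}\lambda\Delta\Psi_{j+1}$ with $j<k$, take $i=k-j$.
- For $W_{k-j}\zeta^\beta\Lambda^{(\beta)}\Delta\Psi_{j+2-|\beta|}$, take $i=k-j+|\beta|-1$. The degree bound holds because $|\beta|\ge2$. The bound on $q$ is Cauchy's estimate in $\zeta$, which applies because the $t_j$ are interior points of $\Omega$.

At most $C^i$ terms correspond to each $i$. By (C.10) and (C.11),
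$$
\|\Delta\Gamma_k+D_d\Delta\Psi_{k+1}(\cdot,\tau)\|_Q\le S^{CK}e^{-cS}+\sum_{i=1}^kK^{Ci}e_{k-i}. \tag{C.12}
$$

*Solving.* At $\tau=\tau_0$ we have $\Delta\Psi_{k+1}=0$, by (C.1). So (C.12) bounds $\|\Delta\Gamma_k\|_Q$, which does not depend on $\tau$.

For $\tau\in\partial\Omega$, we have $D_d=a_d(\tau)^{-1}\{(Qv)_d-\partial_d\}$. The operator in braces is the adjoint of $\partial_d$ for $\|\cdot\|_Q$, and its commutator with $\partial_d$ gives
$$
\|\{(Qv)_d-\partial_d\}q\|_Q^2=\|\partial_dq\|_Q^2+Q_{dd}\|q\|_Q^2 .
$$
Hence $\|D_dq\|_Q\ge c\|q\|_Q$, and (C.12) bounds $\|\Delta\Psi_{k+1}(\cdot,\tau)\|_Q$ on $\partial\Omega$. The maximum principle extends the bound to $\Omega$. We obtain
$$
e_k\le S^{CK}e^{-cS}+\sum_{i=1}^kK^{Ci}e_{k-i},\qquad e_0\le Ce^{-cS}.
$$

After division by $(2K^C)^k$, each term of this sequence exceeds the maximum of its predecessors by at most $S^{CK}e^{-cS}$. Therefore $e_k\le S^{C'K}e^{-cS}$ for all $k\le K$.

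Choose $K=\lfloor c_2S/\log S\rfloor$ with $c_2$ small. Note that $\Delta\gamma_k$ is the part of $\Delta\Gamma_k$ of degree $k$. By (F1), all Taylor coefficients of $\Delta\gamma$ and $\Delta\Psi$ of order at most $K$ are bounded by $e^{-cS/2}$. On $|v|\le r_1/2$, the remaining terms total at most $C2^{-K}$. With (C.6), this gives
$$
|\Delta x_0(\tau)|+|\Delta\Psi(v,\tau)|+|\Delta\gamma(v)|\le\omega:=e^{-cS/\log S} \tag{C.13}
$$
for complex $|v|\le r_1/2$ and $\tau\in\Omega$.

**Step 5: From one patch to the whole manifold.** Letting $\nu\to\infty$ in (C.13) shows that the limit manifolds $\mathcal M_0$ and $\tilde{\mathcal M}_0$ share an open patch. The squared distance to $\tilde{\mathcal M}_0$ is analytic on $\mathcal M_0$ near every common point, by the implicit function theorem. So the interior of $\mathcal M_0\cap\tilde{\mathcal M}_0$ in $\mathcal M_0$ is also closed. By connectedness and symmetry, $\mathcal M_0=\tilde{\mathcal M}_0$. Thus $F_0(u,\cdot)=\tilde F_0\{\pi_0(u),\cdot\}$ for an analytic diffeomorphism $\pi_0$.

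If $\tilde F(u',\cdot)$ is a point of $\tilde{\mathcal M}$ nearest to $F(u,\cdot)$, then $u'$ is close to $\pi_0(u)$ and solves
$$
\int_0^1\{\tilde F(u',t)-F(u,t)\}\nabla_{u'}\tilde F(u',t)\,dt=0 .
$$
The left side is holomorphic in $(u,u')$ and converges as $\nu\to\infty$. In the limit, its $u'$-derivative at $\pi_0(u)$ is an invertible Gram matrix. So the nearest point is unique and is given by a map $u'=\pi(u)$. This map is holomorphic and converges to $\pi_0$ on finitely many fixed complex neighborhoods that cover $\mathcal U$. In particular, $\pi$ is a diffeomorphism.

For unit vectors $e\in\mathcal L^2([0,1])$, consider the functions
$$
u\mapsto\big\langle\tilde F\{\pi(u),\cdot\}-F(u,\cdot),e\big\rangle,\qquad u\mapsto\tilde f_X[\tilde F\{\pi(u),\cdot\}]-f_X\{F(u,\cdot)\}.
$$
They are holomorphic and uniformly bounded on fixed complex neighborhoods. We claim that they are at most $C\omega$ on a fixed open subset of $\mathcal U$.

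For the first function, this is immediate from (C.13). For the second, we have
$$
f_X\{x_0+\Psi(v,\cdot)\}=e^{\gamma(v)}\det(\langle\partial_i\Psi,\partial_j\Psi\rangle)^{-1/2}.
$$
So by (C.13) and Cauchy's estimate, the two densities differ by at most $C\omega$ at equal coordinates $v$. The nearest point lies within $C\omega$ of $\tilde x_0+\tilde\Psi(v,\cdot)$, and $\tilde f_X$ is uniformly Lipschitz. This proves the claim.

Apply (F2) along a finite chain of neighborhoods. These functions and their first derivatives are then at most $C\omega^\kappa$ on all of $\mathcal U$, for some fixed $\kappa>0$. Hence the nearest-point map is a diffeomorphism from $\mathcal M$ onto $\tilde{\mathcal M}$ that moves points by at most $C\omega^\kappa$. It changes arc length and density by factors $1+O(\omega^\kappa)$, and so it changes the Fermat length of every path by such a factor.

It follows that $\mathrm{err}(\tilde P,P)\le C\omega^\kappa$. Since $S/\log S\asymp\log(1/\delta)/\{\log\log(1/\delta)\}^2$, this is the required bound. ∎

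## D Remaining Proofs

**Proof of Theorem 3.** There are $O(\sqrt n)$ cubes, and by (A1) each has probability at least $c/\sqrt n$. By Chernoff's bound, each contains at least $c\sqrt n$ of the $T_i$, except with probability $o(1/n)$. Condition on such a design.

For complex $|z|\le2$, the function $R$ is Lipschitz in $t$, uniformly over $\Theta_A$. So the bias of $\hat R$ is $O(n^{-1/(2J)})$.

By (A2), the summands of $\hat R$ have uniformly bounded moments of each order. Rosenthal's inequality bounds the 24th absolute moment of each centered cube average by $Cn^{-6}$. Cauchy's integral formula extends this bound to the supremum over $|z|\le3/2$. Since $J\ge2$, Markov's inequality and a union bound show that all these suprema are at most $n^{-1/(3J)}$, except with probability $O(n^{-3/2})$.

On this event, $\hat R-R$ and its $z$-gradient are $O(n^{-1/(3J)})$ for $|z|\le1$. The function $R$ is bounded away from zero for real $|z|\le1$. Therefore (3.1) gives $\|\hat L-L_P\|_*\le Cn^{-1/(3J)}$.

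For large $n$, the true model thus satisfies (3.2). By the minimality in Section 3.2, $\hat P\in\Theta_A$, and $\|L_{\hat P}-L_P\|_*\le2n^{-1/(4J)}$. Proposition 2 now gives (4.1). ∎

**Proof of Proposition 1.** A unique nondegenerate maximizer persists and moves continuously under $C^2$ perturbations. The rank condition is also open. This proves the first claim.

Fix distinct $t_1,\ldots,t_{J-1}\in(0,1)$, take all $\theta_j=1$, and write $c(t)=\sum_kc_kt^k$. By Hermite interpolation, the vectors $a_j=c(t_j)$ and $b_j=c'(t_j)$ are linear coordinates for $(c_k)$.

Put $a=\sum_ja_j$. For almost every $a$, the function $\sum_jF(u,t_j)+a\cdot u$ has only nondegenerate critical points (Guillemin and Pollack, 1974, Chapter 1, §7). Its maximum value is convex in $a$, and every maximizer is a subgradient. Convex functions are differentiable almost everywhere, so the maximizer $u_0$ is unique for almost every $a$.

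Fix such an $a$, and hence $u_0$. The $2J-3$ vectors $a_2,\ldots,a_{J-1},b_1,\ldots,b_{J-1}$ remain free. Each translates one of the covectors in Definition 1 by an arbitrary amount. For almost all their values, these covectors have rank $\min(d,2J-3)\ge d-1$. Fubini's theorem completes the proof, since small perturbations of an embedding are embeddings. ∎

**Proof of Corollary 1.** (i) Given $X_0$, the distances $d_{\mathcal M,\alpha}(X_i,X_0)$ are independent. They have no atoms, because Riemannian distance spheres have zero volume. Almost surely, then, they are distinct and no nonempty signed sum of the weights vanishes. So the decision is unchanged by sufficiently small perturbations of these $n_\ell$ distances. By Theorem 3, the perturbations tend to zero in probability.

(ii) Let $p=P(Y=1)$. The two class-conditional laws, with densities $f_0$ and $f_1$, are models with the same $F$. Both are therefore $J$-regular. Apply the estimator to each class, let $\hat p$ be the sample proportion, and put
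$$
\hat h=\mathbf 1\{\hat p\hat f_1>(1-\hat p)\hat f_0\}.
$$
On $\mathcal T$, the quantity $|pf_1-(1-p)f_0|=f_X|2\eta-1|$ is bounded away from zero. By Theorem 3 and Hoeffding's inequality, $\hat h=h^*$ on all of $\mathcal T$ with probability $1-O(1/n_\ell)$. ∎
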